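\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\title{A short proof of consensus for delayed opinion dynamics\\ under the common influencer assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exponential consensus theorem of Cicolani, Ouahab and Pignotti. It concerns a Hegselmann-Krause model with constant pair-dependent delays and positive, bounded, continuous influence functions, in which any two agents listen to a third one with the same delay. By stopping two trajectories at suitable times, we obtain a closed linear integral inequality for the diameter of the recent opinions, and Gr\"onwall's lemma concludes. No scalar projections and no iteration over time windows are needed. The decay rate is at least three times the one given by the original proof. A variant, with a smaller rate, allows unequal delays and populations with one or two leaders.
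\end{abstract}

\section{Introduction}
Multiagent systems describe how a population organizes itself through the interactions of its members. In opinion formation, a basic example is the Hegselmann-Krause model \cite{HK}. When information travels with a time lag, one asks whether the agents still reach an agreement, however large the lag is. Results of this kind can be found in \cite{Moreau,SB} for linear systems, and in \cite{CP,Hsimple,Hdirect,RC} for the Hegselmann-Krause and Cucker-Smale models. The purpose of this paper is to simplify the proof of the main theorem of Cicolani, Ouahab and Pignotti \cite{COP}, which deals with non-universal interaction.

The opinions $x_1(t),\dots,x_N(t)\in\R^d$ of $N\ge3$ agents evolve according to
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\sum_{j\ne i}w_{ij}(t)\big(x_j(t-\tau_{ij})-x_i(t)\big),\quad t>0,\ i=1,\dots,N,
\end{equation}
where
$$
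w_{ij}(t):=\frac{\chi_{ij}}{N-1}\,\psi_{ij}\big(x_i(t),x_j(t-\tau_{ij})\big).
$$
Here the delays $\tau_{ij}$ are positive constants, $\chi_{ij}\in\{0,1\}$ equals $1$ when $i$ listens to $j$, and each $\psi_{ij}:\R^d\times\R^d\to(0,+\infty)$ is continuous and bounded. We set
$$
K:=\max_{i,j}\|\psi_{ij}\|_\infty,\qquad \tau:=\max_{i,j}\tau_{ij},
$$
and we prescribe continuous initial data
\begin{equation}\label{IC}
x_i(t)=x_i^0(t),\quad t\in[-\tau,0],\ i=1,\dots,N.
\end{equation}
Solutions are continuous on $[-\tau,+\infty)$ and of class $C^1$ on $[0,+\infty)$. The \emph{common influencer} assumption of \cite{COP} is the following.

\medskip
\textbf{(CI)} For any two agents $i,j$ there is another agent $k$ with $\chi_{ik}=\chi_{jk}=1$ and $\tau_{ik}=\tau_{jk}$.
\medskip

\begin{Definition}
For $t\ge0$, the diameters of the current and of the recent opinions are
$$
d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
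D(t):=\max_{i,j}\ \max_{s,s'\in[t-\tau,t]}|x_i(s)-x_j(s')|.
$$
We write $D_0:=D(0)$. Consensus means that $d(t)\to0$ as $t\to+\infty$.
\end{Definition}

Theorem 3.1 of \cite{COP} states that, under \textbf{(CI)}, each solution satisfies
\begin{equation}\label{goal}
d(t)\le D_0\,e^{-\gamma(t-2\tau)},\quad t\ge0,
\end{equation}
for some $\gamma>0$. We will prove the stronger bound $d(t)\le D_0e^{-\gamma t}$, with an explicit $\gamma$.

The proof in \cite{COP} follows the scheme of \cite{RC,CP}. It starts from a maximum principle for the projections $\langle x_i,v\rangle$, bounds $d(n\tau)$ by an earlier value of $D$, bounds $D((n+1)\tau)$ in terms of $d(n\tau)$ and $D(n\tau)$, and solves the resulting recursion. The results of \cite{CCP1,CCP2} on strongly connected and rooted digraphs also proceed by invariance, contraction over a time window, and iteration. So does the recent argument of Haskovec and Rodriguez Cartabia \cite[Lemmas 6 and 7]{HRC} for all-to-all coupling, which replaces projections with the convex hull of the recent history.

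Here these steps are replaced by a single integral inequality for $D$. The obstacle is that $D$ compares two agents at different times. We remove it by \emph{stopping} each of the two trajectories at its own time, so that both can be integrated over the same interval. The closest argument in spirit is that of Haskovec \cite{Hsimple}, who closes a Halanay inequality for $d$ when the weights are normalized and all pairs share the same delay. Two of our ingredients are classical in the theory of Markov chains: adding $Kx_i$ to both sides of \eqref{model} is uniformization \cite{Jensen}, and cancelling the common part of two averages is the idea behind Dobrushin's ergodicity coefficient \cite{Dobrushin}. We use the same convex hull as \cite{HRC}, but we do not need its invariance. To our knowledge, the stopping argument and the resulting inequality \eqref{key} are new in this setting.

The paper has three further sections. Section \ref{Prel} contains a bound on the solutions and the integral inequality. The consensus theorem is deduced in Section \ref{Cons}. Section \ref{Lead}, which is not needed for that theorem, adapts the method to unequal delays and to models with leaders.

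\section{Preliminaries}\label{Prel}
Let $\cC(t)$ be the convex hull of the points $x_l(s)$, with $l=1,\dots,N$ and $s\in[t-\tau,t]$. Taking the convex hull preserves the diameter, so $\cC(t)$ has diameter $D(t)$.

Set $\cL f:=f'+Kf$. For a continuous, piecewise $C^1$ function $f:[0,t]\to\R^d$, integrating $(e^{Kr}f)'=e^{Kr}\cL f$ gives
\begin{equation}\label{int}
e^{Kt}|f(t)|\le|f(0)|+\int_0^te^{Kr}|\cL f(r)|\,dr.
\end{equation}
For $r>0$, system \eqref{model} can be written as
\begin{equation}\label{conv}
\cL x_i(r)=\Big(K-\sum_{l\ne i}w_{il}(r)\Big)x_i(r)+\sum_{l\ne i}w_{il}(r)\,x_l(r-\tau_{il})\ \in\ K\cC(r).
\end{equation}
The inclusion holds because the coefficients are nonnegative and add up to $K$.

The first lemma serves only to bound the weights from below.

\begin{Lemma}\label{bound}
Every solution to \eqref{model}-\eqref{IC} satisfies
$$
|x_i(t)|\le M_0:=\max_l\max_{s\in[-\tau,0]}|x_l^0(s)|,\quad t\ge-\tau,\ i=1,\dots,N.
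$$
\end{Lemma}
\begin{proof}
Fix $T>0$ and let $R=|x_i(t)|$ be the largest norm of an opinion on $[-\tau,T]$. If $t\le0$, then $R\le M_0$. If $t>0$, then $|\cL x_i|\le KR$ on $(0,t)$ by \eqref{conv}, and \eqref{int} gives $e^{Kt}R\le M_0+(e^{Kt}-1)R$. Hence $R\le M_0$ again.
\end{proof}

Consequently, whenever $k\ne i$ and $\chi_{ik}=1$,
\begin{equation}\label{alpha}
w_{ik}(t)\ge\alpha:=\frac1{N-1}\,\min_{l,m}\ \min_{|y|,|z|\le M_0}\psi_{lm}(y,z)>0,\quad t\ge0.
\end{equation}
We now come to the integral inequality. We write $a^+:=\max\{a,0\}$.

\begin{Lemma}\label{stop}
Assume {\bf (CI)}. For every solution to \eqref{model}-\eqref{IC}, the continuous function $E(t):=e^{Kt}D(t)$ satisfies
\begin{equation}\label{key}
E(t)\le D_0+K\int_0^tE(r)\,dr-\alpha\int_0^{(t-\tau)^+}E(r)\,dr,\quad t\ge0.
\end{equation}
\end{Lemma}
\begin{proof}
Choose $i,j$ and $s,s'\in[t-\tau,t]$ with $D(t)=|x_i(s)-x_j(s')|$, and stop the two trajectories at these times:
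$$
p(r):=x_i(\min\{r,s\}),\qquad q(r):=x_j(\min\{r,s'\}),\qquad r\in[0,t].
$$
Then $|p(t)-q(t)|=D(t)$ and $|p(0)-q(0)|\le D_0$.

Let $r\in(0,t)\setminus\{s,s'\}$. If $r<s$, then $\cL p(r)\in K\cC(r)$ by \eqref{conv}. If $r>s$, then $\cL p(r)=Kx_i(s)\in K\cC(r)$ as well, because $r-\tau\le s\le r$. The same holds for $q$, so
\begin{equation}\label{always}
|\cL(p-q)(r)|\le KD(r).
\end{equation}

If $r<t-\tau$, neither trajectory has stopped yet. Let $k$ be a common influencer of $i$ and $j$. The point $z:=x_k(r-\tau_{ik})=x_k(r-\tau_{jk})$ has coefficient at least $\alpha$ in \eqref{conv}, both for $i$ and for $j$. Thus $\cL p(r)$ and $\cL q(r)$ both lie in $\alpha z+(K-\alpha)\cC(r)$, and \eqref{always} improves to
$$
|\cL(p-q)(r)|\le(K-\alpha)D(r).
$$
Inserting these two bounds in \eqref{int}, with $f=p-q$, gives \eqref{key}.
\end{proof}

\section{Exponential consensus under the Common Influencer assumption}\label{Cons}
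We use Gr\"onwall's lemma in its usual form: if $E$ is continuous, $b\ge0$ is piecewise continuous and $E(t)\le c+\int_0^tb(r)E(r)\,dr$ for all $t\ge0$, then $E(t)\le c\exp\big(\int_0^tb(r)\,dr\big)$.

\begin{Theorem}\label{main}
Assume {\bf (CI)}, and let $\alpha$ be as in \eqref{alpha}. For every solution to \eqref{model}-\eqref{IC},
$$
d(t)\le D_0\,e^{-\gamma t}\quad\mbox{for all } t\ge0,\qquad\mbox{where }\gamma:=\alpha e^{-K\tau}.
$$
In particular, \eqref{goal} holds.
\end{Theorem}
\begin{proof}
Dropping the last term of \eqref{key} and applying Gr\"onwall's lemma, we get $D(t)\le D(0)$. Since $\{x_i(T+\cdot)\}_{i=1}^N$ is again a solution for each $T\ge0$, the function $D$ is nonincreasing. Hence $\alpha E(r-\tau)\ge\gamma E(r)$ for $r\ge\tau$, and \eqref{key} yields
$$
E(t)\le D_0+\int_0^t\big(K-\gamma\,\mathbf 1_{\{r>\tau\}}\big)E(r)\,dr,\quad t\ge0.
$$
As $\gamma\le K$, Gr\"onwall's lemma now gives $D(t)\le D_0e^{-\gamma(t-\tau)^+}$. Therefore $d(t)\le D(t+\tau)\le D_0e^{-\gamma t}$.
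\end{proof}

\begin{Remark}
In our notation, the proof in \cite{COP} produces the rate $\frac1{3\tau}\ln(1/\tilde C)$, where $\tilde C=1-\frac\gamma K+\frac\gamma Ke^{-K\tau}$. By convexity of the exponential, $\tilde C\ge e^{-\gamma\tau}$. So that rate is at most $\gamma/3$.
\end{Remark}

\section{HK-models with unequal delays or with leaders}\label{Lead}
Populations with one or two leaders violate \textbf{(CI)}, and are treated separately in \cite[Sections 4 and 5]{COP}. They satisfy the following weaker assumption, which puts no condition on the delays.

\medskip
\textbf{(CI$'$)} For any two distinct agents $i,j$, either one of them listens to the other, or both listen to a third agent.
\medskip

Such a digraph is rooted, so consensus itself is to be expected; see \cite{CCP2} for the case of a single influence function. The stopped trajectories give an estimate of the form \eqref{goal}. This time we do iterate over time windows, and the rate is smaller than in Theorem \ref{main}.

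\begin{Theorem}\label{weak}
Assume {\bf (CI$'$)}, and let $\alpha$ be as in \eqref{alpha}. For every solution to \eqref{model}-\eqref{IC},
$$
d(t)\le D_0\,e^{-\bar\gamma(t-2\tau)}\quad\mbox{for all } t\ge0,\qquad\mbox{where }\bar\gamma:=\frac\alpha3\,e^{-3(K+\alpha)\tau}.
$$
\end{Theorem}
\begin{proof}
Use $\bar K:=K+\alpha$ instead of $K$ in the definition of $\cL$. Formulas \eqref{int}, \eqref{conv} and \eqref{always} do not rely on \textbf{(CI)} and hold with $\bar K$. They give \eqref{key}, with $\bar K$ and without its last term, so $D$ is nonincreasing as before.

Let $\theta\ge0$ and $h\in[0,\tau]$. For any $k$, the function $f(r):=x_k(\theta+r)-x_k(\theta)$ satisfies $|\cL f(r)|\le\bar KD(\theta+r)\le\bar KD_0$ on $(0,h)$, by \eqref{conv}. So \eqref{int} gives
\begin{equation}\label{self}
|x_k(\theta+h)-x_k(\theta)|\le(1-e^{-\bar K\tau})D_0.
\end{equation}

The point $x_i(r)$ itself now has coefficient at least $\alpha$ in \eqref{conv}. By \textbf{(CI$'$)}, for all $i,j$ there are therefore an agent $k$, possibly $i$ or $j$, and $\sigma,\sigma'\in[0,\tau]$ such that
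$$
\cL x_i(r)\in\alpha x_k(r-\sigma)+K\cC(r),\qquad
\cL x_j(r)\in\alpha x_k(r-\sigma')+K\cC(r).
$$
Take $p,q$ as in the proof of Lemma \ref{stop}, with $t=3\tau$. On $(\tau,2\tau)$ neither has stopped, so these inclusions and \eqref{self} give $|\cL(p-q)|\le(\bar K-\alpha e^{-\bar K\tau})D_0$. Elsewhere, \eqref{always} gives $|\cL(p-q)|\le\bar KD_0$. By \eqref{int},
$$
e^{3\bar K\tau}D(3\tau)\le\big(e^{3\bar K\tau}-\alpha\tau\big)D_0,
$$
that is, $D(3\tau)\le(1-3\bar\gamma\tau)D_0\le e^{-3\bar\gamma\tau}D_0$. Since \eqref{alpha} holds at all times, the step can be repeated with the same $\alpha$, and $D(3n\tau)\le e^{-3n\bar\gamma\tau}D_0$ for all integers $n\ge0$. For $n=\lfloor(t+\tau)/(3\tau)\rfloor$ we have $d(t)\le D(t+\tau)\le D(3n\tau)$ and $3n\tau>t-2\tau$, which proves the claim.
\end{proof}

\begin{Remark}
Assumption {\bf (CI$'$)} holds as soon as all the other agents listen to one leader. The uncontrolled leader models of \cite{COP} are instances of \eqref{model}: their normalizing factors can be absorbed in the functions $\psi_{ij}$, and a motionless leader is given a constant initial history. Theorem \ref{weak} thus applies to them for any number of leaders, with $d$ and $D_0$ computed over the whole population as in Definition 1.1.
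\end{Remark}

\end{document}
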